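# Limits of strong convergence for a projected forward–backward algorithm with linesearch on symmetric problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Suantai, Noor, Kankam and Cholamjiak proved that their projected forward–backward algorithm with linesearch converges weakly if the stepsizes $\alpha_k$ are bounded away from zero. We ask how far this can be improved to strong convergence when the objective and the constraint set are symmetric about a common point. As they do, we assume that the gradient is uniformly continuous on bounded sets and that some unconstrained minimizer is feasible. For symmetric problems we prove strong convergence if $\alpha_k\ge c/\log^3(k+2)$, and with no stepsize condition if the projection is absent. Our main result is a counterexample. For all admissible parameters there are a symmetric problem in $\ell^2$ and a starting point for which $\alpha_k\ge c/\log^{120}(k+2)$ and the iterates converge only weakly. In this example the constraint set is a closed subspace, the nonsmooth term is a lower semicontinuous quadratic form, and the gradient is Hölder continuous of every order below one. The critical exponent of the logarithm thus lies between 3 and 120. We do not determine its exact value.

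**MSC:** 65K05; 90C25; 47J26

**Keywords:** Forward–backward algorithm; Linesearch; Strong convergence; Even convex function; Counterexample

## 1 Introduction

Let $H$ be a real Hilbert space, $f:H\to\mathbb R$ a differentiable convex function, $g:H\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous convex function, and $\Omega\subset H$ a closed convex set. Writing $F=f+g$, we consider the problem

$$\text{find } w_*\in S:=\Omega\cap\operatorname{argmin}F. \tag{1.1}$$

The minimizers of $F$ are the fixed points of the forward–backward operator

$$T_\alpha=\operatorname{prox}_{\alpha g}\circ(\mathrm{Id}-\alpha\nabla f),\qquad \alpha>0.$$

If $\nabla f$ is Lipschitz continuous, one can iterate $T_\alpha$ with a fixed stepsize [10]. Bello Cruz and Nghia [6], following Tseng [20], replaced the Lipschitz constant by a linesearch; see also Salzo [18]. Suantai, Noor, Kankam and Cholamjiak [19] combined the two-step linesearch of [13] with a contraction step and a projection.

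**Algorithm 1.1** ([19, Algorithm 3.6]) Fix $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$, $\delta\in(0,\frac16)$, and a starting point $w^0$.

*Step 1.* Put $x^k=T_{\alpha_k}w^k$ and $y^k=T_{\alpha_k}x^k$, where $\alpha_k$ is the largest element of $\mathcal G=\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which

$$\alpha_k\max\{\|\nabla f(w^k)-\nabla f(x^k)\|,\|\nabla f(x^k)-\nabla f(y^k)\|\}\le\delta\bigl(\|w^k-x^k\|+\|x^k-y^k\|\bigr). \tag{1.2}$$

*Step 2.* Put $z^k=w^k-\gamma\eta_kd_k$, where

$$d_k=w^k-y^k-\alpha_k\bigl(\nabla f(w^k)-\nabla f(y^k)\bigr),\qquad \eta_k=\frac{(\frac12-3\delta)(\|w^k-x^k\|^2+\|x^k-y^k\|^2)}{\|d_k\|^2}.$$

*Step 3.* Put $w^{k+1}=P_\Omega z^k$.

For $\Omega=H$ this is Algorithm 3.1 of [19]. Theorems 3.4 and 3.7 of that paper give weak convergence under the hypothesis

$$\inf_k\alpha_k>0. \tag{1.3}$$

Strong convergence cannot be expected for general data. Baillon [1] showed this for subgradient flows, Güler [11] for the proximal point algorithm, and Hundal [12] for alternating projections. Recently Bauschke and Tung gave simpler examples of Hundal's type [4] and an example for FISTA [5]. None of these examples is symmetric, and symmetry is the classical remedy. Convergence is strong for the subgradient flow of an even function (Bruck [9]), for its proximal point iterates (Brézis and Lions [8]), and for the iterates of an odd averaged operator (Baillon, Bruck and Reich [2]). Every solvable problem (1.1) with quadratic $F$ and affine $\Omega$ is symmetric about each of its solutions.

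In this paper we study how far this remedy extends to Algorithm 1.1. It works under (1.3), and even if $\alpha_k$ is as small as $1/\log^3k$ (Theorem 3.4). Our main result, Theorem 3.5, shows that it can fail with stepsizes no smaller than a constant times $1/\log^{120}k$. In the example $f$ is even, $g$ is a quadratic form, and $\Omega$ is a subspace.

The closest earlier results are the norm-divergent products of orthogonal projections found by Paszkiewicz [16] and by Kopecká and Müller [14], and simplified in [15]. They need at least three subspaces, visited in a specially chosen order that cannot be quasi-periodic (Sakai [17]). From [14–16] we borrow three ideas: moving along quarter circles between orthonormal vectors, separating directions by time scales, and treating even and odd blocks differently. In Algorithm 1.1, however, there is no order to choose. Every iteration uses the same $g$ and the same $\Omega$, and the algorithm picks its own stepsize. We show that the stepsize of a single proximal operator can select among several positive operators, that a polylogarithmic range of stepsizes suffices for divergence, and that a convex $f$ can force the linesearch to produce the required stepsizes.

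Section 2 collects notation and lemmas. Section 3 contains the convergence results and the statement of the counterexample, which is constructed in Sect. 4. Section 5 concludes.

## 2 Preliminaries

We use the following notation and terminology; see [3] for background.

- $\rightharpoonup$ stands for weak convergence, and $P_C$ is the projection onto a closed convex set $C$.
- A *positive operator* is a bounded, self-adjoint, positive semidefinite linear operator.
- The *modulus of continuity* of $\nabla f$ on a ball is the function $\omega(s)=\sup\|\nabla f(u)-\nabla f(u')\|$, where $u,u'$ range over points of the ball with $\|u-u'\|\le s$.
- Problem (1.1) is *symmetric* if there is $\bar u\in H$ such that $F(2\bar u-u)=F(u)$ for all $u$ and $2\bar u-\Omega=\Omega$.

**Lemma 2.1** (cf. [6]) *If $w\in H$ and $0<\alpha<\hat\alpha$, then*
$$\|w-T_\alpha w\|\le\|w-T_{\hat\alpha}w\|\le(\hat\alpha/\alpha)\|w-T_\alpha w\|.$$

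*Proof* Let $p=w-T_\alpha w$ and $\hat p=w-T_{\hat\alpha}w$. Monotonicity of $\partial g$ gives $\langle p/\alpha-\hat p/\hat\alpha,\hat p-p\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|\hat p\|-\|p\|)(\|p\|/\alpha-\|\hat p\|/\hat\alpha)\ge0$, which is the claim. □

**Lemma 2.2** (Opial; see [3]) *Let $S\subset H$ be nonempty. If $\lim_k\|w^k-u\|$ exists for all $u\in S$ and every weak cluster point of $(w^k)$ lies in $S$, then $(w^k)$ converges weakly to a point of $S$.*

**Lemma 2.3** ([1, 7]) *There are a proper lower semicontinuous convex function $g$ on $\ell^2$ with $\operatorname{argmin}g\ne\emptyset$ and a solution of $\dot v\in-\partial g(v)$ that does not converge strongly as $t\to\infty$. Like every solution, it satisfies $g(v(t))\to\min g$ and*
$$\|v(t+h)-u\|^2\le\|v(t)-u\|^2+2h\bigl(g(u)-g(v(t+h))\bigr)\qquad(t,h>0,\ u\in\operatorname{dom}g). \tag{2.1}$$

**Lemma 2.4** *Let $M_k,M_k'$ be positive operators with $M_k+M_k'\le\mathrm{Id}$. Let $\bar\xi_{k+1}=(\mathrm{Id}-M_k)\bar\xi_k$, $\xi_{k+1}=(\mathrm{Id}-M_k-M_k')\xi_k$, and $\xi_0=\bar\xi_0$. Then*
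$$\|\xi_n-\bar\xi_n\|^2\le\sum_{k<n}\langle M_k'\bar\xi_k,\bar\xi_k\rangle.$$

*Proof* Put $e=\xi_k-\bar\xi_k$ and $m=M_ke+M_k'\xi_k$, so that $\xi_{k+1}-\bar\xi_{k+1}=e-m$. For every $u$, the Cauchy–Schwarz inequality gives
$$\langle m,u\rangle^2\le\bigl(\langle M_ke,e\rangle+\langle M_k'\xi_k,\xi_k\rangle\bigr)\langle(M_k+M_k')u,u\rangle.$$
Hence $\|m\|^2\le\langle M_ke,e\rangle+\langle M_k'\xi_k,\xi_k\rangle$. Expanding the square, we get
$$\|e-m\|^2\le\|e\|^2-\langle(M_k+M_k')e,e\rangle+\langle M_k'\bar\xi_k,\bar\xi_k\rangle.$$
Summing over $k$ proves the lemma. □

## 3 Main results

We keep the standing assumptions of [19]:

1. $f$, $g$ and $\Omega$ are as in Sect. 1, and $S\neq\emptyset$;
2. $\nabla f$ is bounded and uniformly continuous on each bounded set.

The linesearch then terminates [19, Lemma 3.3]. Since $w^1\in\Omega$, we may assume that $w^0\in\Omega$. We write
$$r_k=\|w^k-x^k\|+\|x^k-y^k\|,\qquad \lambda_k=\gamma\eta_k,\qquad \Delta_k=F(x^k)-\min F,$$
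$$\kappa=\tfrac12-3\delta,\qquad \lambda_*=\gamma\kappa/4,\qquad c_0=(2-\gamma)\kappa\lambda_*/2.$$
If $r_k=0$, then $w^k\in S$ and the algorithm stops. The convergence statements concern runs that do not stop.

The first two lemmas adapt the arguments of [19] and [6].

**Lemma 3.1** *We have $\lambda_*\le\lambda_k\le4$ and, for all $u\in\operatorname{dom}g$,*
$$\|w^{k+1}-u\|^2\le\|w^k-u\|^2-c_0r_k^2-2\lambda_k\alpha_k\bigl(F(x^k)+F(y^k)-2F(u)\bigr)+4r_k\operatorname{dist}(u,\Omega). \tag{3.1}$$

*Proof* We drop the index $k$. Put $p=w-x$, $q=x-y$, $Q=\|p\|^2+\|q\|^2$, and
$$a=\alpha(\nabla f(w)-\nabla f(x)),\qquad b=\alpha(\nabla f(x)-\nabla f(y)).$$
Then $\|a\|,\|b\|\le\delta r$ and $r^2/2\le Q\le r^2$. Moreover,
$$p-a\in\alpha\,\partial F(x),\qquad q-b\in\alpha\,\partial F(y),\qquad \langle p-a,q\rangle\ge\|q\|^2, \tag{3.2}$$
where the inequality is the firm nonexpansiveness of $\operatorname{prox}_{\alpha g}$. It implies
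$$\|p-a+q\|^2\ge\|p-a\|^2+3\|q\|^2\ge\tfrac34(\|p-a\|+\|q\|)^2\ge\tfrac34(1-\delta)^2r^2.$$
Since $d=p-a+q-b$ and $\delta<\frac16$, we obtain $r/2\le\|d\|\le4r/3$. This gives the bounds on $\lambda$, and also $\|z-w\|=\gamma\kappa Q/\|d\|\le2r$.

By the two inclusions in (3.2),
$$\begin{aligned}
\langle d,w-u\rangle-\alpha\bigl(F(x)+F(y)-2F(u)\bigr)&\ge\langle p-a,p\rangle+\langle q-b,p+q\rangle\\
&\ge\tfrac12Q+\tfrac12\|p+q\|^2-\delta r\|p\|-\delta r\|p+q\|\\
&\ge(\tfrac12-\sqrt2\,\delta-\delta^2)Q\ge\kappa Q.
\end{aligned}$$
As $\lambda\|d\|^2=\gamma\kappa Q$, it follows that
$$\|z-u\|^2\le\|w-u\|^2-(2-\gamma)\lambda\kappa Q-2\lambda\alpha\bigl(F(x)+F(y)-2F(u)\bigr).$$
Finally, $\|z-P_\Omega z\|\le\|z-w\|\le2r$, and the variational inequality for $P_\Omega$ gives
$$\|P_\Omega z-u\|^2\le\|z-u\|^2+2\langle z-P_\Omega z,u-P_\Omega u\rangle.$$
These estimates yield (3.1). □

**Lemma 3.2** *For each $w_*\in S$ the sequence $\|w^k-w_*\|$ is nonincreasing, and*
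$$c_0\sum_kr_k^2\le\|w^0-w_*\|^2,\qquad \sum_k\alpha_k\Delta_k<\infty. \tag{3.3}$$
*Moreover, $\Delta_k=O(r_k/\alpha_k)$, $r_k/\alpha_k\to0$, and $(w^k)$ and $(x^k)$ converge weakly to the same point of $S$.*

*Proof* The monotonicity and (3.3) follow from (3.1) with $u=w_*$. The first inclusion in (3.2) gives $\Delta_k=O(r_k/\alpha_k)$. The inequality in (3.2) gives $\|q\|\le\|p\|+\delta r$, and so $r_k\le3\|w^k-x^k\|$.

Along the indices with $\alpha_k=\sigma$, clearly $r_k/\alpha_k\to0$. At every other index the stepsize $\alpha_k/\theta$ was rejected. Let $\hat x^k,\hat y^k$ be its trial points, and let $\hat r_k=\|w^k-\hat x^k\|+\|\hat x^k-\hat y^k\|$. By Lemma 2.1 and nonexpansiveness of the proximal operator,
$$r_k/3\le\|w^k-\hat x^k\|\le r_k/\theta,\qquad \|\hat x^k-\hat y^k\|\le\|w^k-\hat x^k\|+\sigma\|\nabla f(w^k)-\nabla f(\hat x^k)\|.$$
Let $\omega$ be the modulus of continuity of $\nabla f$ on a ball containing all these points. Along these indices we have
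$$r_k/3\le\hat r_k\to0,\qquad \theta\delta\,\hat r_k<\alpha_k\,\omega(\hat r_k), \tag{3.4}$$
where the last inequality comes from the failure of (1.2). Hence $r_k/\alpha_k\to0$ and $\Delta_k\to0$. Since $F$ is weakly lower semicontinuous, $\Omega$ is weakly closed and $w^k-x^k\to0$, Lemma 2.2 applies. □

Thus (1.3) is not needed for weak convergence. Nor does it give strong convergence on its own, as Güler's comparison with the subgradient flow [11] shows.

**Proposition 3.3** *Let $H=\Omega=\ell^2$, $f=0$, and let $g$ be as in Lemma 2.3. Then $\alpha_k=\sigma$ for all $k$, and for some $w^0$ we have $\inf_k\operatorname{dist}(w^k,S)>0$.*

*Proof* The test (1.2) always holds. By (2.1), $\|v(t)-u\|$ is nonincreasing for each $u\in S$. Since $v$ does not converge strongly, $D:=\inf_{t>0}\operatorname{dist}(v(t),S)>0$. Choose $t_0>0$ with $4\sigma(g(v(t_0))-\min g)\le D^2/4$. Put $w^0=v(t_0)$ and $t_{k+1}=t_k+2\sigma\lambda_k$.

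By (3.2), $\|d_k\|^2\ge\|w^k-x^k\|^2+\|x^k-y^k\|^2$, so $\lambda_k\le1$. Also $w^{k+1}=(1-\lambda_k)w^k+\lambda_ky^k$ and $g(y^k)\le g(x^k)$. We add (3.1) with $u=v(t_{k+1})$ to (2.1) with $u=w^k$ and obtain
$$\|w^{k+1}-v(t_{k+1})\|^2-\|w^k-v(t_k)\|^2\le4\sigma\lambda_k\bigl(g(w^k)-g(y^k)\bigr)\le4\sigma\bigl(g(w^k)-g(w^{k+1})\bigr).$$
Therefore $\|w^k-v(t_k)\|\le D/2$ for all $k$. □

We now turn to symmetric problems.

**Theorem 3.4** *Let problem (1.1) be symmetric. Then $(w^k)$ and $(x^k)$ converge strongly to a point of $S$ in each of the following cases:*

(i) *$\Omega=H$;*

(ii) *$\sum_{k\ge1}\alpha_k^{1/3}/k=\infty$, which holds if $\alpha_k\ge c/\log^3(k+2)$ for some $c>0$;*

(iii) *on every ball, the modulus of continuity of $\nabla f$ is $O(s\log^3(1/s))$ as $s\downarrow0$.*

*Proof* After a translation the center of symmetry is $0$, and then $0\in S$. Let $w^k\rightharpoonup\bar w$ and $\ell=\lim_k\|w^k\|$. Put $\Gamma_n=\sum_{k=1}^n\alpha_k$ and $\Sigma_n=\sum_{k=1}^nr_k$.

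As in [9], we test with a reflected point. For $u=-x^n$ we have $F(u)=\min F+\Delta_n$ and $\operatorname{dist}(u,\Omega)\le r_n$. Summing (3.1) gives, for $1\le m<n$,
$$\|w^n+x^n\|^2\le\|w^m+x^n\|^2+16\,\Gamma_n\Delta_n+4r_n\Sigma_n. \tag{3.5}$$
Suppose that
$$\liminf_{n\to\infty}\,(\Gamma_n\Delta_n+r_n\Sigma_n)=0. \tag{3.6}$$
Letting $n\to\infty$ along a suitable subsequence, we get $4\ell^2\le\|w^m\|^2+2\langle w^m,\bar w\rangle+\ell^2$. Letting $m\to\infty$ gives $\ell\le\|\bar w\|$, and so $w^k\to\bar w$ strongly.

(i) Here the last term of (3.5) is absent, so we only need $\liminf_n\Gamma_n\Delta_n=0$. If $(\Gamma_n)$ is bounded, this follows from $\Delta_n\to0$. Otherwise $\sum_n\alpha_n/\Gamma_n=\infty$, and it follows from (3.3).

(ii) Suppose that (3.6) fails. Then $\Gamma_n\Delta_n+r_n\Sigma_n\ge2c$ for some $c>0$ and all $n\ge1$. Let $J=\{n\ge1:r_n\Sigma_n\ge c\}$. By (3.3),
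$$\sum_{n\notin J}\frac{\alpha_n}{\Gamma_n}<\infty,\qquad \sum_{n\in J}\frac1{\Sigma_n^2}<\infty. \tag{3.7}$$
Put $\pi_m=2^{-m}|J\cap[2^m,2^{m+1})|$ and $\nu_m=2^{-m}\Sigma_{2^{m+1}}^2$. Hardy's inequality $\sum(\Sigma_n/n)^2\le4\sum r_n^2$ gives $\sum\nu_m<\infty$, and (3.7) gives $\sum\pi_m/\nu_m<\infty$. By the Cauchy–Schwarz inequality, $\sum\sqrt{\pi_m}<\infty$.

Choose $n_0$ so that the terms of the first series in (3.7) with $n>n_0$ sum to at most $\frac12$. Then $\Gamma_n\le\sigma n_0+\sigma|J\cap[1,n]|+\Gamma_n/2$. Hence, for $2^m\le n<2^{m+1}$,
$$\sqrt{\Gamma_n/n}\le\sqrt{2\sigma}\Bigl(2^{-m/2}\sqrt{n_0}+\sum_{j\le m}2^{(j-m)/2}\sqrt{\pi_j}\Bigr).$$
The right-hand side is summable in $m$, so $\sum_n\Gamma_n^{1/2}n^{-3/2}<\infty$. By Hölder's inequality,
$$\sum_{n\ge1}\frac{\alpha_n^{1/3}}n\le\sigma^{1/3}\sum_m\pi_m+\Bigl(\sum_{n\notin J}\frac{\alpha_n}{\Gamma_n}\Bigr)^{1/3}\Bigl(\sum_{n\ge1}\frac{\Gamma_n^{1/2}}{n^{3/2}}\Bigr)^{2/3}<\infty.$$
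This contradicts the hypothesis.

(iii) By (3.4), $\alpha_k\ge c/\log^3(3/r_k)$ for some $c>0$ and all large $k$. If $r_k\ge k^{-2}$ for all large $k$, then (ii) applies. Otherwise, along the indices with $r_k<k^{-2}$,
$$\Gamma_k\Delta_k+r_k\Sigma_k=O\bigl(k\,r_k\log^3(3/r_k)\bigr)\to0,$$
and (3.6) holds. □

Our main theorem limits any improvement of (ii) and (iii).

**Theorem 3.5** *Let $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$ and $\delta\in(0,\frac16)$. In $H=\ell^2$ there are*

- *an even convex function $f$ whose gradient is bounded and Hölder continuous on $H$ of every order $\nu\in(0,1)$,*
- *a function $g(x)=\sum_j g_jx_j^2$ with coefficients $g_j\in[0,\infty)$ and values in $[0,+\infty]$,*
- *a closed linear subspace $\Omega$ and a point $w^0\in\Omega$,*

*such that $S=\{0\}$ and the sequences of Algorithm 1.1 satisfy, for some $c>0$,*
$$w^k\rightharpoonup0,\qquad \|w^k\|\ge\tfrac12,\qquad \alpha_k\ge\frac c{\log^{120}(k+2)}\qquad(k\ge0).$$
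*In particular, neither $(w^k)$ nor $(x^k)$ converges strongly.*

*Remark 3.6* On the Hölder scale the answer is exact. An exponent $\nu\in(0,1]$ for $\nabla f$ guarantees strong convergence on all symmetric problems if and only if $\nu=1$. Likewise, no bound $\alpha_k\ge ck^{-\varepsilon}$ with $\varepsilon>0$ guarantees it.

*Remark 3.7* The failure is caused by treating the constraint in a separate step. If we replace the pair $(g,\Omega)$ of Theorem 3.5 by $(g+\iota_\Omega,H)$, where $\iota_\Omega$ is the indicator function, the solution set is unchanged. The algorithm then converges strongly from every starting point, by Theorem 3.4(i).

## 4 Construction of the counterexample

We first build a function $f$ that makes the linesearch follow a prescribed schedule. We then describe a finite sequence of linear contractions that turns a unit vector through a right angle with little loss. Finally we choose $g$ and $\Omega$ so that the stepsizes select these contractions.

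In this section, constants in $O(\cdot)$ and the meaning of "large" depend only on $\sigma,\theta,\gamma,\delta$.

### 4.1 Prescribing the stepsizes

Let $E_i=\exp(i^{3/4})$. Then $E_{i+1}/E_i\to1$ and $\sum_i1/E_i<\infty$, and every fixed power of $E_i$ is $2^{o(i)}$.

A *schedule* is a sequence of pairs $(a_n,N_n)_{n\ge1}$, called *phases*, divided into consecutive nonempty groups, called *stages* and numbered $i=i_0,i_0+1,\dots$. We require that stage $i$ have at most $E_i$ phases and that each of them satisfy
$$a_n\in\mathcal G,\qquad a_n\ge E_i^{-1},\qquad 4^iE_i^{-1}\le N_n\le4^iE_i. \tag{4.1}$$
Terms with phase index $0$ are omitted below.

**Proposition 4.1** *For every schedule with $i_0$ large there are a number $t_0\in(0,1]$ and an even convex function $f:\mathbb R\times\ell^2\to[0,\infty)$ with the following properties. We have $f(t,0)=0$ if and only if $t=0$, and $\nabla f$ is bounded and Hölder continuous of every order below one.*

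*Moreover, let $H_1$ be a Hilbert space, $\Omega_1\subset H_1$ a closed subspace, $v^0\in\Omega_1$ a unit vector, and $g$ a proper lower semicontinuous convex function on $H_1$ that is minimal at $0$. Apply Algorithm 1.1 to*
$$F(t,s,v)=f(t,s)+g(v),\qquad \Omega=\mathbb R\times\{0\}\times\Omega_1,\qquad w^0=(t_0,0,v^0).$$
*Then the run does not stop, and its indices split into consecutive finite intervals $I_1,I_2,\dots$. Calling $k\in I_n$ regular if $\alpha_k=a_n$, we have:*

(a) *$\alpha_k\ge\min\{a_{n-1},a_n,a_{n+1}\}$ for all $k\in I_n$;*

(b) *the intervals of stage $i$ contain $O(4^iE_i^{-4})$ irregular indices in total;*

(c) *the sum of $\lambda_k$ over the regular $k\in I_n$ lies in $[N_n/8,\,20N_n]$.*

*Proof* The coordinate $t$ will serve as a clock. In phase $n$, a trial step moves the coordinate $s_n$ in proportion to the stepsize. A steep wall in that coordinate causes larger stepsizes than $a_n$ to be rejected, and the projection then resets $s_n$ to zero.

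*Step 1: the function.* For a phase $n$ of stage $i$ put
$$\beta_n=4^{-i}E_i^{-3},\quad \varepsilon_n=E_i^{-9},\quad L_n=2^iE_i^{-3},\quad \rho_n=2^{-i}E_i^{-8},\quad W_n=2^{-i}E_i^{3}.$$
Let $\ell_n=N_na_n\beta_n$, so that $E_i^{-5}\le\ell_n\le\sigma E_i^{-2}$. Let $b_n=\sum_{m\ge n}\ell_m$ and $t_0=b_1$. Then $t_0\le\sigma\sum_{i\ge i_0}E_i^{-1}\le1$.

Choose $\vartheta>0$, depending only on $\theta$, such that $2+\vartheta\le2/\theta$ and $(2,2+\vartheta)$ contains no integer power of $1/\theta$. With $h_\varepsilon(u)=\int_0^u\min\{1,\max\{0,x/\varepsilon\}\}\,dx$, define
$$\phi_n(t,s)=\frac{\rho_n}{L_n}\Bigl[h_{\varepsilon_n}\bigl(|t-L_ns_n|-b_{n+1}\bigr)+h_{\varepsilon_n}\bigl(|t+L_ns_n|-b_n\bigr)\Bigr],$$
$$\psi_n(s)=W_n\,h_{\vartheta a_n\rho_n}\bigl(|s_n|-2a_n\rho_n\bigr).$$
Let $\Phi$ be the even $C^1$ function with $\Phi(0)=0$ whose derivative is defined as follows. It equals $\beta_n$ at $b_n$ whenever $n$ is the first phase of a stage, is affine between consecutive such points, and is constant on $[b_1,\infty)$. Put
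$$f_0(t,s)=\Phi(t)+\sum_n\phi_n(t,s),\qquad f=f_0+\sum_n\psi_n.$$

All terms are even, convex, nonnegative and $C^1$, and they vanish at $0$. Also $\Phi(t)>0$ for $t\neq0$. The bounds $\|\nabla\phi_n\|\le3\rho_n$ and $\|\nabla\psi_n\|\le W_n$ are summable, so $f$ is $C^1$ with bounded gradient.

The Lipschitz constant of $\nabla\phi_n$ is at most $4\rho_nL_n/\varepsilon_n=4E_i^{-2}$, and that of $\Phi'$ is at most $\sup_{i\ge i_0}4^{-i}E_i^2$. Hence, for $i_0$ large,
$$\nabla f_0\text{ is Lipschitz continuous with constant }\delta/\sigma. \tag{4.2}$$
The $\nu$-Hölder constant of $\nabla\psi_n$ is at most $2W_n(\vartheta a_n\rho_n)^{-\nu}=O(2^{-(1-\nu)i}E_i^{12})$. For each $\nu<1$ this is summable over all phases. Thus $f$ has the stated regularity.

*Step 2: the clock.* Suppose that $w^k=(t_k,0,v^k)$ with $t_k\in(b_{n+1},b_n]$, where $n$ is in stage $i$. Consider the set
$$Z=\{(t,s):\ t_k-\varepsilon_n/4\le t\le t_k,\ \ s_m=0\text{ for }|m-n|\ge2\}.$$
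On $Z$ we have $b_{n+2}+\varepsilon_n<t\le b_n$, because $\varepsilon_n=o(\ell_{n+1})$. So $\Phi'(t)\in[\beta_n/17,\beta_n]$. The $\phi_m$ with $m\le n-2$ have zero gradient on $Z$, and the others contribute $O(4^{-i}E_i^{-4})=o(\beta_n)$ to $\partial_tf$. Furthermore, whenever $L_m|s_m|<t$,
$$\partial_{s_m}\phi_m=-\rho_m\bigl[h'_{\varepsilon_m}(t-L_ms_m-b_{m+1})-h'_{\varepsilon_m}(t+L_ms_m-b_m)\bigr]\in[-\rho_m,\rho_m]. \tag{4.3}$$
For $m\ge n+2$ both derivatives in the bracket equal $1$ on $Z$. Therefore, on $Z$,
$$\beta_n/20\le\partial_tf\le2\beta_n,\qquad \partial_{s_m}f=0\quad(|m-n|\ge2). \tag{4.4}$$

Let $x=T_\alpha w^k$ and $y=T_\alpha x$ with $\alpha\le\sigma$. On the components $(t,s)$, the map $T_\alpha$ is a gradient step. Since $\beta_n=o(\varepsilon_n)$, (4.4) shows that these components of $x$ and $y$ lie in $Z$. By (4.3), $|s_m(x)|\le\alpha\rho_m$. As $L_n\rho_n=E_i^{-11}$, we have $L_m|s_m(x)|\le\varepsilon_n/4$ for $|m-n|\le1$. So (4.3) applies at $x$ as well.

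Now take $\alpha=\min\{a_{n-1},a_n,a_{n+1}\}$. Then all $\nabla\psi_m$ vanish at $x$. Hence $|s_m(y)|\le2a_m\rho_m$ for all $m$, and they vanish at $y$ too. By (4.2) this $\alpha$ passes the test (1.2), so
$$\alpha_k\ge\min\{a_{n-1},a_n,a_{n+1}\}\ge E_{i+1}^{-1}. \tag{4.5}$$

Since $\partial_tf(w^k)>0$, we have $r_k>0$. The $t$-component of $d_k$ equals $\alpha_k(\partial_tf(x^k)+\partial_tf(y^k))$. Consequently,
$$\lambda_k\alpha_k\beta_n/10\le t_k-t_{k+1}\le4\lambda_k\alpha_k\beta_n\le16\sigma\beta_n. \tag{4.6}$$
By induction, $(t_k)$ decreases through all the intervals $(b_{n+1},b_n]$ and spends finitely many iterations in each. We define $I_n=\{k:t_k\in(b_{n+1},b_n]\}$. Then (4.5) proves (a).

*Step 3: irregular indices.* Call $k\in I_n$ *central* if $b_{n+1}+2\varepsilon_n\le t_k\le b_n-\varepsilon_n$. By (4.5), (4.6) and $\lambda_k\ge\lambda_*$, each phase of stage $i$ has $O(\varepsilon_nE_i/\beta_n)=O(4^iE_i^{-5})$ noncentral indices. The whole stage has $O(4^iE_i^{-4})$ of them.

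Let $k$ be central. By (4.3), at $w^k$ and at every first trial point $x$ we have $\partial_{s_n}\phi_n=-\rho_n$ and $\partial_{s_m}f=0$ for $m\ne n$. So $s_n(x)=\alpha\rho_n$, and $s_n(y)=2\alpha\rho_n$ if $\nabla\psi_n(x)=0$. In particular $\alpha=a_n$ passes the test, and $\alpha_k\ge a_n$.

Suppose that $\alpha_k>a_n$. By the choice of $\vartheta$ there are two cases.

- If $\alpha_k\ge(2+\vartheta)a_n$, then $\partial_{s_n}\psi_n$ equals $0$ at $w^k$ and $W_n$ at $x^k$.
- If $\alpha_k\le2a_n$, then it equals $0$ at $x^k$. Since $2\alpha_k\ge2a_n/\theta\ge(2+\vartheta)a_n$, it equals $W_n$ at $y^k$.

In both cases (1.2) and (4.2) give $\alpha_kW_n\le2\delta r_k$, and hence $r_k\ge2^{-i}E_i^2$. On the other hand $0\in S$, so $\sum r_k^2\le2/c_0$ by (3.3). Thus stage $i$ has $O(4^iE_i^{-4})$ irregular central indices. This proves (b).

*Step 4: durations.* By (4.6), the decrements $t_k-t_{k+1}$ with $k\in I_n$ sum to $\ell_n+O(\beta_n)$. By (b), the irregular indices contribute $O(4^iE_i^{-4}\beta_n)=O(E_i^{-7})$. Since $\ell_n\ge E_i^{-5}$, the regular indices contribute between $\ell_n/2$ and $2\ell_n$. Together with (4.6) and $\ell_n=N_na_n\beta_n$, this proves (c). □

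### 4.2 Turning through a right angle

Let $R\ge2$ be an integer, $K=R^2$, and $\Lambda=K^{13}$. Enumerate the $K$ triples
$$(\Lambda^{m},\ \Lambda^{m'},\ \Lambda^{2R+1-m-m'}),\qquad 1\le m,m'\le R,$$
as $(\mu_{j1},\mu_{j2},\mu_{j3})$, $1\le j\le K$. Then $\Lambda\le\mu_{jl}\le\Lambda^{2R}$. The triples are distinct and have the same product, so
$$\text{for } j\ne b \text{ there is } l \text{ with } \mu_{jl}\le\mu_{bl}/\Lambda. \tag{4.7}$$

Consider a Euclidean space with orthonormal basis $e,e',p_j,q_{jl}$, where $1\le j\le K$ and $1\le l\le3$. For a vector $\xi$ write $u_j=\langle\xi,p_j\rangle$ and $\zeta_{jl}=\sqrt{\mu_{jl}}\,\langle\xi,q_{jl}\rangle$. Define positive operators by
$$\langle A_0\xi,\xi\rangle=\sum_{j,l}\zeta_{jl}^2,\qquad \langle A_l\xi,\xi\rangle=\sum_j(u_j-\zeta_{jl})^2\quad(l=1,2,3).$$
Let $o_j=\cos(\frac{\pi j}{2K})e+\sin(\frac{\pi j}{2K})e'$, and let $\hat o_j$ be the unit vector in the direction of $o_j+p_j/K$. Let $D$ be the orthogonal projection onto
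$$\operatorname{span}\{e,e',p_1,\dots,p_K\}\cap\{\hat o_1,\dots,\hat o_K\}^\perp.$$
If $\xi\in\operatorname{span}\{e,e'\}$, then $D\xi=(\xi-\sum c_jo_j)-K^{-1}\sum c_jp_j$ for some scalars $c_j$. The two parts are orthogonal, so $\sum|c_j|\le K^{3/2}\|D\xi\|$ and
$$\|\xi\|\le2K^{3/2}\|D\xi\|\qquad(\xi\in\operatorname{span}\{e,e'\}). \tag{4.8}$$

An *$(A,\tau)$-pulse* is a finite product of factors $\mathrm{Id}-\tau_kA$ with $\tau_k\ge0$, $\tau_k\|A\|\le1$, and $\tau/16\le\sum_k\tau_k\le16\tau$. For $1\le b\le K$, a *round of type $b$* consists of the following operations, in order:

1. one $(D,K)$-pulse;
2. for $l=1,2,3$ in turn, $K\mu_{bl}/\Lambda$ repetitions of an $(A_l,\Lambda/\mu_{bl})$-pulse followed by an $(A_0,\Lambda/\mu_{bl})$-pulse.

A *turn* consists of $K^4$ rounds of type $1$, then $K^4$ rounds of type $2$, and so on up to type $K$. The numbers $\tau_k$ may differ from pulse to pulse. A turn has at most $7K^6\Lambda^{2R}$ pulses, and their parameters $\tau$ sum to $7K^6$.

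**Lemma 4.2** *Apply any turn to the vector $e$. Every intermediate vector satisfies $\|\xi\|\le1$ and $|\zeta_{jl}|\le1$ for all $j,l$. The final vector is within $O(1/K)$ of $e'$.*

*Proof* All factors are contractions, so $\|\xi\|\le1$ and $|u_j|\le1$. For $l\ge1$, the factor $\mathrm{Id}-\tau_kA_l$ acts by
$$u_j\mapsto u_j-\tau_k(u_j-\zeta_{jl}),\qquad \zeta_{jl}\mapsto\zeta_{jl}+\tau_k\mu_{jl}(u_j-\zeta_{jl}). \tag{4.9}$$
The factor $\mathrm{Id}-\tau_kA_0$ multiplies $\zeta_{jl}$ by $1-\tau_k\mu_{jl}$, and $D$-pulses leave $\zeta_{jl}$ unchanged. So each new value of $\zeta_{jl}$ is a convex combination of numbers in $[-1,1]$. This proves the first assertion. In particular, the component of $\xi$ in $\operatorname{span}\{q_{jl}\}$ always has norm at most $\sqrt{3K/\Lambda}\le2K^{-6}$.

Let $P_b$ be the projection onto $\operatorname{span}\{e,e',p_b\}$. We claim that a round of type $b$ sends the current vector $\xi$ to within $O(K^{-6})$ of $P_b(\mathrm{Id}-D)\xi$. The $D$-pulse differs from $\mathrm{Id}-D$ by at most $\exp(-K/16)$ in norm. The other pulses do not change the coordinates along $e$ and $e'$. It remains to follow the $u_j$ through these other pulses.

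By (4.9), an $A_l$-pulse with $l\ge1$ preserves $u_b+\zeta_{bl}/\mu_{bl}$. It therefore changes $u_b$ by at most $2/\mu_{bl}$. The total change of $u_b$ is at most $6K/\Lambda$.

Let $j\ne b$, and take $l$ from (4.7). Put $\mu=\mu_{jl}$ and $\tau=\Lambda/\mu_{bl}$, so that $\mu\tau\le1$. Consider
$$G=u_j^2+\frac{\zeta_{jl}^2}{\mu}=\frac{\mu(u_j+\zeta_{jl}/\mu)^2+(u_j-\zeta_{jl})^2}{1+\mu}.$$
Take one of the $K/\tau$ repetitions belonging to this $l$, and let $(u,\zeta)$ be the value of $(u_j,\zeta_{jl})$ between its two pulses. The first pulse multiplies $u_j-\zeta_{jl}$ by a number in $[0,\exp(-(1+\mu)\tau/16)]$. It thus lowers $G$ by at least $\tau(u-\zeta)^2/8$. The second pulse lowers $G$ by at least $(1-\exp(-\mu\tau/8))\zeta^2/\mu\ge\tau\zeta^2/16$. The total decrease is at least $\tau(u^2+\zeta^2)/48$, so the repetition divides $G$ by at least $1+\tau/48$. After all $K/\tau$ repetitions, $G\le\exp(-K/96)$.

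At that moment the component of $\xi$ in $\operatorname{span}\{p_j,q_{j1},q_{j2},q_{j3}\}$ has squared norm at most $\exp(-K/96)+2/\Lambda=O(K^{-13})$. This subspace reduces $A_0,\dots,A_3$, so the bound persists to the end of the round. Summing over $j\neq b$ proves the claim.

The projections $P_b$ and $\mathrm{Id}-D$ both fix $\hat o_b$, and hence preserve $\hat o_b^\perp$. Let $\xi\in\operatorname{ran}P_b\cap\hat o_b^\perp$, and write $\xi=\xi_0+c\,\hat o_b$ with $\xi_0\in\operatorname{span}\{e,e'\}$. Then $\|\xi\|\le\|\xi_0\|$ and $D\xi=D\xi_0$. By (4.8),
$$\|(\mathrm{Id}-D)\xi\|^2\le(1-\tfrac14K^{-3})\|\xi\|^2.$$
It follows that $(P_b(\mathrm{Id}-D))^{K^4}$ is within $\exp(-K/16)$ of the projection $\Pi_b$ onto $\mathbb R\hat o_b$.

There are $K^5$ rounds, and contractions do not amplify errors. So the final vector is within $O(1/K)$ of $\Pi_K\cdots\Pi_1e$. The numbers $\langle e,\hat o_1\rangle$ and $\langle\hat o_b,\hat o_{b+1}\rangle$ lie in $[1-3K^{-2},1]$, and $\|\hat o_K-e'\|\le1/K$. Hence $\|\Pi_K\cdots\Pi_1e-e'\|\le4/K$. □

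### 4.3 Proof of Theorem 3.5

*Step 1: the data.* Let $i_0$ be large. For each $i\ge i_0$ take a copy $X_i$ of the space of Sect. 4.2, with
$$R_i=\lceil i^{2/3}\rceil,\qquad K_i=R_i^2,\qquad \Lambda_i=K_i^{13},\qquad (e,e')=(e_i,e_{i+1}).$$
Consecutive copies share the vector $e_{i+1}$, and all other basis vectors are distinct. Let $X$ be the Hilbert space having all these vectors as an orthonormal basis. We extend the operators on $X_i$ by zero on $X_i^\perp$.

Let $A_{i,0},\dots,A_{i,3}$ be the operators $A_0,\dots,A_3$ of $X_i$, and let $D_i$ be its operator $D$. Put $(A_{i,4},A_{i,5})=(D_i,0)$ for even $i$ and $(A_{i,4},A_{i,5})=(0,D_i)$ for odd $i$. For $0\le l\le5$, let $a_{i,l}$ be the largest element of $\mathcal G$ not exceeding $\sigma K_i^{-18l}$, and put
$$\chi_{i,l}=4^{-i}\sqrt{a_{i,l}}.$$
We have $\|A_{i,l}\|\le1+\Lambda_i^{2R_i}$ and
$$\log\Lambda_i^{2R_i}=O(i^{2/3}\log i)=o(\log E_i). \tag{4.10}$$
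Hence $B=\sum_{i,l}\chi_{i,l}A_{i,l}$ converges in norm, and $B\le\frac14\mathrm{Id}$.

We now use a Naimark-type dilation. Let $H_1=X\oplus\bigoplus_{i,l}X$, with elements $v=(v_\circ,(v_{i,l}))$, and define
$$V\xi=\Bigl((\mathrm{Id}-B)^{1/2}\xi,\ \bigl((\chi_{i,l}A_{i,l})^{1/2}\xi\bigr)_{i,l}\Bigr),\qquad g(v)=\sum_{i,l}\frac{\|v_{i,l}\|^2}{2a_{i,l}}.$$
The map $V:X\to H_1$ is an isometry. So $\Omega_1=VX$ is a closed subspace, and $P_{\Omega_1}=VV^*$. Put $v^0=Ve_{i_0}$.

To form stage $i$ of the schedule, list the pulses of a turn in $X_i$ and replace each $(A_{i,l},\tau)$-pulse by the phase $(a_{i,l},\tau/\chi_{i,l})$. Here $\Lambda_i^{-2R_i}\le\tau\le K_i$ and $\theta\sigma K_i^{-90}\le a_{i,l}\le\sigma$. By (4.10), the stage has at most $E_i$ phases and (4.1) holds.

Let $f$, $\Omega$ and $w^0$ be given by Proposition 4.1. The space $H=\mathbb R\times\ell^2\times H_1$ is isometric to $\ell^2$, and $g$ is diagonal in a suitable orthonormal basis.

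We check that $S=\{0\}$. Clearly $\min F=F(0)=0$. If $F(t,0,V\xi)=0$, then $t=0$ and $A_{i,l}\xi=0$ for all $i,l$. The equations with $l\le3$ place $P_{X_i}\xi$ in $\operatorname{span}\{e_i,e_{i+1}\}$. Then (4.8) gives $P_{X_i}\xi=0$ for all $i$, so $\xi=0$. By Lemma 3.2, $w^k\rightharpoonup0$.

*Step 2: the iteration on $X$.* Write $w^k=(t_k,0,V\xi^k)$. The function $f$ does not depend on $v$. The operator $\operatorname{prox}_{\alpha g}$ fixes $v_\circ$ and divides $v_{i,l}$ by $1+\alpha/a_{i,l}$. Hence, with $\Psi(s)=1-(1+s)^{-2}$,
$$\xi^{k+1}=(\mathrm{Id}-B_k)\xi^k,\qquad B_k=\lambda_k\sum_{i,l}\chi_{i,l}\,\Psi(\alpha_k/a_{i,l})\,A_{i,l}. \tag{4.11}$$
Since $\lambda_k\le4$, we have $0\le B_k\le\mathrm{Id}$. Also $\Psi(1)=\frac34$ and $\Psi(s)\le\min\{1,2s\}$, so that
$$\sqrt{a'}\,\Psi(a/a')\le2\sqrt a\,\min\bigl\{\sqrt{a/a'},\sqrt{a'/a}\bigr\}\qquad(a,a'>0). \tag{4.12}$$
This inequality is what lets the stepsize select an operator.

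*Step 3: one stage.* We regard the $B_k$ as fixed linear operators, determined by the actual run. Let $U_i$ be the ordered product of the factors $\mathrm{Id}-B_k$ over the indices of stage $i$. We claim that
$$\|U_ie_i-e_{i+1}\|=O(1/K_i). \tag{4.13}$$

For a regular index $k$ in a phase that comes from an $(A_{i,l},\tau)$-pulse, put $M_k=\frac34\lambda_k\chi_{i,l}A_{i,l}$. For an irregular index put $M_k=0$. In both cases $M_k'=B_k-M_k$ is positive. By Proposition 4.1(c), the coefficients $\frac34\lambda_k\chi_{i,l}$ of the phase have sum in $[3\tau/32,15\tau]$. So the factors $\mathrm{Id}-M_k$ of stage $i$ form a turn.

Let $(\bar\xi_k)$ be the trajectory of $e_i$ under this turn. It stays in $X_i$, and by Lemma 4.2 it ends within $O(1/K_i)$ of $e_{i+1}$. In view of Lemma 2.4, it suffices to prove that
$$\sum_k\langle M_k'\bar\xi_k,\bar\xi_k\rangle=O(K_i^{-2}), \tag{4.14}$$
where $k$ runs over stage $i$.

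At most seven operators in (4.11) do not vanish on $X_i$, namely $A_{i,0},\dots,A_{i,3}$, $D_i$ and $D_{i\pm1}$. By Lemma 4.2, each of their quadratic forms is at most $4K_i$ at $\bar\xi_k$.

An irregular index thus contributes $O(4^{-i}K_i)$ to (4.14). By Proposition 4.1(b), all irregular indices together contribute $O(K_iE_i^{-4})=O(K_i^{-2})$.

Let $k$ be regular, with $\alpha_k=a_{i,l}$. The term $A_{i,l}$ does not occur in $M_k'$. Each of the other six operators is some $A_{i',l'}$ with $|i'-i|\le1$ and $l'\ne l$; for $D_{i\pm1}$ this holds by the parity convention. The smaller of $a_{i,l}/a_{i',l'}$ and its reciprocal is therefore $O(K_i^{-18})$. By (4.12), the coefficient of $A_{i',l'}$ in $M_k'$ is $O(K_i^{-9}\lambda_k\chi_{i,l})$. So the index $k$ contributes $O(K_i^{-8}\lambda_k\chi_{i,l})$.

By Proposition 4.1(c), the numbers $\lambda_k\chi_{i,l}$ over all regular indices of the stage sum to at most $20\cdot7K_i^6$. This proves (4.14), and hence (4.13).

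*Step 4: conclusion.* Let $k_i$ be the first index of stage $i$. Since $\xi^0=e_{i_0}$ and each $U_i$ is a contraction, (4.13) gives
$$\|\xi^{k_i}-e_i\|\le\sum_{j\ge i_0}O(j^{-4/3})\le\tfrac12$$
for $i_0$ large. The norms $\|\xi^k\|$ are nonincreasing. Therefore $\|w^k\|\ge\|\xi^k\|\ge\frac12$ for all $k$. As $x^k-w^k\to0$, the sequence $(x^k)$ does not converge strongly either.

Finally, let $k$ belong to a stage $i>i_0$. By Proposition 4.1(c) and $\lambda_k\le4$, stage $i-1$ contains at least $4^{i-1}/(32E_{i-1})\ge2^i$ indices. So $i\le\log_2k$. By Proposition 4.1(a),
$$\alpha_k\ge\theta\sigma K_{i+1}^{-90}\ge c\,i^{-120}\ge c\,(\log_2k)^{-120}$$
for some $c>0$. Decreasing $c$ takes care of the base of the logarithm and of the finitely many indices of stage $i_0$. □

## 5 Conclusion

Under the standing assumptions of [19], the lower bound (1.3) on the stepsizes is not needed for weak convergence of Algorithm 1.1. It does matter for strong convergence on symmetric problems. There it can be relaxed to $\alpha_k\ge c/\log^p(k+2)$ with $p=3$, but not with $p=120$, even if $g$ is a quadratic form, $\Omega$ is a subspace, and $\nabla f$ is Hölder continuous of every order below one. Without the projection step, symmetry alone suffices. We have not tried to optimize the exponent 120, and the critical value of $p$ remains open. Our example uses a quadratic form that takes the value $+\infty$, and we also leave open whether $g$ can be chosen continuous.

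## References

1. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
2. Baillon, J.-B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
4. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly (2026). arXiv:2611.14829
5. Bauschke, H.H., Tung, T.T.: FISTA converges only weakly (2026). arXiv:2612.10287
6. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
7. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
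8. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Isr. J. Math. **29**, 329–345 (1978)
9. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15–26 (1975)
10. Combettes, P.L., Wajs, V.R.: Signal recovery by proximal forward–backward splitting. Multiscale Model. Simul. **4**, 1168–1200 (2005)
11. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
12. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
13. Kankam, K., Pholasa, N., Cholamjiak, P.: Hybrid forward–backward algorithms using linesearch rule for minimization problem. Thai J. Math. **17**, 607–625 (2019)
14. Kopecká, E., Müller, V.: A product of three projections. Stud. Math. **223**, 175–186 (2014)
15. Kopecká, E., Paszkiewicz, A.: Strange products of projections. Isr. J. Math. **219**, 271–286 (2017)
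16. Paszkiewicz, A.: The Amemiya–Ando conjecture falls (2012). arXiv:1203.3354
17. Sakai, M.: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. **59**, 109–120 (1995)
18. Salzo, S.: The variable metric forward–backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153–2181 (2017)
19. Suantai, S., Noor, M.A., Kankam, K., Cholamjiak, P.: Novel forward–backward algorithms for optimization and applications to compressive sensing and image inpainting. Adv. Differ. Equ. **2021**, 265 (2021)
20. Tseng, P.: A modified forward–backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
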